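# Multi-Armed Bandits with Temporally-Partitioned Rewards: How Much Partial Feedback Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with temporally-partitioned rewards (TP-MAB), each pull pays out over the next $\tau$ rounds. Known regret bounds add an exploration cost of order $\ln T$ to a delay cost of order $\tau$, and neither cost is known exactly. We determine the regret to first order, uniformly in the delay. Our anytime algorithm, `TP-UCB-PP`, attains
$$\sum_{i}\Delta_i\max\Big\{\frac{\tau}{K},\frac{\ln T}{D_i}\Big\}$$
to first order, where $K$ is the number of arms, $\Delta_i$ is the gap of arm $i$, and $D_i$ is a Kullback–Leibler projection. The coefficient of $\ln T$ is optimal on every instance and at least 16 times smaller than in the bound of Romano et al. [2022]. For arms with a common range, the whole expression is optimal, on average over labelings, among efficient policies that wait for complete rewards. This also gives the exact first-order regret of bandits with a fixed delay. We then show that partial feedback beats this barrier by an amount quadratic in the gaps, and we find the best constant for two arms and the best constant valid for all $K$.

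## 1 Introduction

Many decisions pay off gradually, and the next decision is due before the last one has finished paying. Romano et al. [2022] model this with the TP-MAB setting. Under their *$\alpha$-smoothness* property, the reward of arm $i$ consists of $\alpha$ independent blocks. Each block lasts $\phi=\tau/\alpha$ rounds and is worth at most $\overline R^i/\alpha$. Their main result (their Theorem 3) bounds the regret of the algorithm `TP-UCB-FR` by
$$\sum_i\frac{8(\overline R^i)^2\ln T}{\alpha\Delta_i}+(\tau+\phi)\sum_i\overline R^i \tag{1}$$
plus further nonnegative terms. Throughout, $\sum_i$ runs over the suboptimal arms. We improve both terms of (1), and we show that the two costs need not be added.

**Motivating applications.** In playlist recommendation and in long medical treatments, the two examples of Romano et al., many users or patients may arrive before the first outcome is complete. Then $\tau$ is as large as $\ln T$, or larger. An analysis that fixes $\tau$ and lets $T$ grow discards the dominant cost in this case, so our bounds are uniform in $\tau$.

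**Original Contributions.**

- We prove matching first-order lower and upper bounds (Theorems 1 and 2). Arm $i$ is pulled about $\max\{M_i,\ln T/D_i\}$ times, where $M_i$ counts its pulls in the first $\tau+K-1$ rounds. We call these rounds the *opening*.
- With a round-robin opening, we obtain the bound in the abstract. If each $D_i$ is replaced by any smaller positive number, the remainder depends on neither $T$ nor $\tau$ (Corollary 1).
- Every efficient policy is matched to first order, on all instances at once, by our algorithm with a suitable opening (Corollary 2).
- We bound the value of partial feedback during the opening from both sides (Theorems 3–5).

**Related Works.** Van den Broek et al. [2023] extend (1) to blocks with unequal caps, a property they call $\beta$-spread. Their bound reduces to that of Romano et al. for equal caps. Our Theorems 1 and 2 allow unequal caps.

For delayed bandits, Joulani et al. [2013] analyze UCB and KL-UCB with a delay cost of order $\tau\sum_i\Delta_i$. Lancewicki et al. [2021] remove the linear dependence on $K$ by elimination, and prove a lower bound of order $\tau\bar\Delta$, where $\bar\Delta=\frac1K\sum_i\Delta_i$. The best upper bound we know is $O(\sum_i\ln T/\Delta_i+\tau\bar\Delta)$, due to Schlisselberg et al. [2025], who also allow adversarial delays. For a fixed delay, we sharpen this order-optimal sum to an exact maximum. Han [2026] studies reward-dependent delays and changes the selection rule when many pulls are pending, as we also do. McDonald et al. [2023] study progressive feedback in a Bayesian model.

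Several of our tools are known. The change of measure and the KL projection go back to Lai and Robbins [1985] and Burnetas and Katehakis [1996]. Our index builds on Honda and Takemura [2010] and Cappé et al. [2013]. Counting pending pulls in a confidence width is an idea of Desautels et al. [2014]. Our concentration lemma uses the mixture argument of Cover [1991], in the manner of Agrawal et al. [2021] and Orabona and Jun [2024], and multiplies mixtures as Kaufmann and Koolen [2021] do.

## 2 Problem Formulation

There are $K\ge2$ arms and a known span $\tau=\alpha\phi$, with $\alpha$ and $\phi$ positive integers. Pulling arm $i$ at round $t$ generates nonnegative per-round rewards $X^i_{t,1},\dots,X^i_{t,\tau}$. The learner sees $X^i_{t,j}$ at the end of round $t+j-1$ and knows which pull produced it. Reward vectors are independent across pulls and identically distributed for each arm. The $k$-th *block* is
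$$Z^i_{t,k}=\sum_{j=(k-1)\phi+1}^{k\phi}X^i_{t,j},\qquad k\in[\alpha].$$
It is available for decisions from round $t+k\phi$ on. The pull is *complete* from round $t+\tau$ on, and *pending* before that.

Let $\mu_i$ be the expected total reward of arm $i$, and fix an optimal arm $i^*$ with mean $\mu^*$. Put $\Delta_i=\mu^*-\mu_i$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps. At the start of round $t$, arm $i$ has been pulled $N_i(t)$ times, and $S_i(t)$ of these pulls are complete. Hence
$$N_i(t)\le S_i(t)+\tau-1,\qquad S_i(t+\tau)\ge N_i(t). \tag{2}$$
The pseudo-regret is $\mathcal R_T=\sum_i\Delta_i\,\mathbb E N_i(T+1)$. The opening consists of the first $t_0=\tau+K-1$ rounds, and $M_i=N_i(t_0+1)$.

**Example 1 (Playlists).** In the example of Romano et al., an arm is a playlist and a block is the reward from one song. Then $\alpha$ is the number of songs, and $\phi$ is the number of users who arrive during a song. Heavier traffic increases $\phi$ and leaves the laws of the blocks unchanged.

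## 3 $\alpha$-Smoothness and the Lower Bound

**Definition 1.** The blocks of a pull are independent, and $Z^i_{t,k}$ has law $\nu^i_k$ on $[0,b^i_k]$, where the caps $b^i_k$ are known. Put $\overline R^i=\sum_kb^i_k>0$ and $v_i=\sum_k(b^i_k)^2$. The reward is *$\alpha$-smooth* if $b^i_k=\overline R^i/\alpha$ for all $i,k$. In that case $v_i=(\overline R^i)^2/\alpha$.

We call $\nu=(\nu^i_k)$ the *instance*. The conditional law of the per-round rewards given the blocks is the *splitting*, and it is arbitrary.

In asymptotic statements, $K$, $\alpha$, the caps and $\nu$ are fixed. The symbol $o(\tau+\ln T)$ denotes a term whose ratio to $\tau+\ln T$ vanishes as $T\to\infty$, uniformly over splittings and over all $\phi$ with $t_0\le T$. The letter $C$ denotes universal constants.

A policy is *efficient* if, for each $\nu$ and $\gamma>0$, there is a constant $c$ such that $\mathcal R_T\le c(\tau+T^\gamma)$ for all $T$, $\phi$ and splittings. For example, the bounds of Romano et al. show that their two algorithms are efficient.

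For a tuple $F=(F_k)$ of laws on the intervals $[0,b^i_k]$, define
$$D^i(F,x)=\inf\Big\{\sum_k\mathrm{KL}(F_k,Q_k):\ Q_k\text{ a law on }[0,b^i_k],\ \sum_k\mathrm{mean}(Q_k)\ge x\Big\},$$
and let $D_i=D^i(\nu^i,\mu^*)$. We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$. A suboptimal arm with $\overline R^i\le\mu^*$ has $D_i=\infty$. We write $\mathrm{kl}$ for the Bernoulli divergence.

**Lemma 1.**

*(i) $D^i(F,x)$ is nondecreasing in $x$ and vanishes for $x\le\sum_k\mathrm{mean}(F_k)$. It is jointly lower semicontinuous, with the weak topology on $F$.*

*(ii) $D_i\ge2\Delta_i^2/v_i$.*

*(iii) Suppose the reward is $\alpha$-smooth and $\mu^*<\overline R^i$. Then $D_i\ge\alpha\,\mathrm{kl}(\mu_i/\overline R^i,\mu^*/\overline R^i)$, with equality for identically distributed blocks with values in $\{0,\overline R^i/\alpha\}$. For deterministic blocks, $D_i\ge\alpha\Delta_i/\overline R^i$.*

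All proofs are in Appendix B.

**Theorem 1.** *On every instance, every efficient policy satisfies*
$$\mathcal R_T\ge\sum_i\Delta_i\,\mathbb E\max\Big\{M_i,\frac{\ln T}{D_i}\Big\}-o(\tau+\ln T).$$

Romano et al. prove their lower bound on instances with identical Bernoulli blocks and a common range. By Lemma 1(iii), Theorem 1 recovers it there. Other instances can be much easier. With deterministic $\alpha$-smooth blocks, $\Delta_i/D_i$ stays bounded as $\Delta_i\to0$, whereas the coefficient in (1) diverges.

## 4 An Optimal Algorithm for the TP-MAB Setting

### 4.1 The `TP-UCB-PP` Algorithm

The suffix stands for *pending pulls*. The algorithm counts a pending pull as exploration already done, so it does not keep exploring an arm while the results are on their way. If at least half of an arm's pulls are pending, it ranks that arm by a lower confidence bound. This makes it unlikely that many overrated arms each occupy $\tau$ rounds.

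Let $\hat\mu^i_s$ be the average total reward of the first $s$ pulls of arm $i$, and let $\hat\nu^i_s$ be the tuple of their empirical block laws. The evidence that $\mu_i<x$ is measured by
$$G^i_s(x)=\max\Big\{\frac{2s(x-\hat\mu^i_s)_+^2}{v_i},\ sD^i(\hat\nu^i_s,x)-\alpha\ln(s+1)\Big\}.$$
This function is nondecreasing and vanishes for $x\le\hat\mu^i_s$.

The opening may follow any rule that starts with $m\ge1$ round-robin cycles, where $mK\le t_0$. Put
$$H=\max\{K,\tau/m\},\qquad f(t)=1+\ln t+4\ln\ln t.$$
For $t>t_0$, write $N=N_i(t)$ and $S=S_i(t)\ge1$, and define
$$u_i(t)=\begin{cases}\sup\big\{x:\ \frac NS\,G^i_S(x)\le f(t)\big\}&\text{if }N<2S\quad\text{(optimistic mode)},\\[4pt]\hat\mu^i_S-\sqrt{v_i\ln H/S}&\text{if }N\ge2S\quad\text{(pessimistic mode)}.\end{cases}\tag{3}$$

> **Algorithm 1: `TP-UCB-PP`**
> 1. **Input:** $\alpha$, $\tau$, the caps, and an opening rule with $m$ initial cycles.
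> 2. For $t=1,\dots,t_0$, follow the opening rule.
> 3. For $t>t_0$, compute (3) and pull an arm $i_t\in\arg\max_iu_i(t)$.

### 4.2 Regret Bounds

The following is our main result. Write $v_*=v_{i^*}$.

**Theorem 2.** *For every opening, $\phi$, splitting and $T\ge3$, `TP-UCB-PP` satisfies the following bounds.*

*(a) For every $\varepsilon\in(0,1/2)$,*
$$\begin{aligned}\mathcal R_T\le{}&\sum_i\Delta_i\,\mathbb E\max\Big\{M_i,\ 1+\frac{v_if(T)}{2(1-2\varepsilon)^2\Delta_i^2}\Big\}+\frac3{\varepsilon^2}\sum_i\frac{v_i}{\Delta_i}\\&+C\Delta_{\max}+\frac C\varepsilon\min\Big\{\sqrt{v_*\tau H\ln H},\ \frac{v_*H\ln H}{\varepsilon\Delta_{\min}}\Big\}.\end{aligned}$$

*(b) For any numbers $0<\kappa_i<D_i$, there is a constant $c$, depending only on these numbers, the caps and $\nu$, such that*
$$\mathcal R_T\le\sum_i\Delta_i\,\mathbb E\max\Big\{M_i,\frac{\ln T}{\kappa_i}\Big\}+cH\ln H.$$

**Corollary 1.** *Use round-robin throughout the opening. For any $0<\kappa_i<D_i$, there is a constant $c$, independent of $T$ and $\tau$, such that*
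$$\mathcal R_T\le\sum_i\Delta_i\max\Big\{\frac\tau K,\frac{\ln T}{\kappa_i}\Big\}+c.\tag{4}$$
*If the optimal arm is unique and $T\ge\max\{3,K\}$, then for every $\eta\in(0,1]$ we also have*
$$\mathcal R_T\le(1+\eta)\tau\bar\Delta+\frac C\eta\sum_i\frac{(\max_jv_j)\ln T}{\Delta_i}+C\sum_i\Delta_i.\tag{5}$$

By Lemma 1, the limiting coefficient $\Delta_i/D_i$ of $\ln T$ is at most $v_i/(2\Delta_i)$. The corresponding coefficient in (1) is $8v_i/\Delta_i$.

For a common range $\overline R$, the delay cost of arm $i$ drops from $(\tau+\phi)\overline R$ to at most $\tau\Delta_i/K$. It disappears to first order when $\tau\le K\ln T/D_i$. Bound (5) shows that the order-optimal finite-time guarantee for fixed delays is retained, with the factor $1/\alpha$ from smoothness.

If the ranges are very unequal, one can take $m=\lceil\sqrt\tau/K\rceil$ and then draw arms in proportion to $\overline R^i$. This opening costs at most $\tau\sum_i\overline R^i\Delta_i/\sum_{j\in[K]}\overline R^j+O(\sqrt\tau)$. Since $\Delta_i<\sum_{j\in[K]}\overline R^j$, both leading terms of (1) improve on every instance.

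**Corollary 2.** *For any opening with $m\ge\sqrt\tau/K$, `TP-UCB-PP` is efficient and attains the bound of Theorem 1 up to $o(\tau+\ln T)$. Moreover, for every efficient policy $\mathfrak U$, there is an opening such that, on every instance,*
$$\mathcal R_T(\texttt{TP-UCB-PP})\le\mathcal R_T(\mathfrak U)+o(\tau+\ln T).$$

The index (3) reads the rewards of complete pulls only. Thus, to first order, the rewards of pending pulls matter only during the opening.

## 5 When Partial Feedback Counts

In this section the rewards are $\alpha$-smooth with a common range, normalized to $\overline R^i=1$. A policy can be lucky by favoring a particular label. We therefore write $\overline{\mathcal R}_T$ for the regret averaged over all relabelings of the arms.

**Theorem 3.**

*(a) On every instance, an efficient policy that reads only the rewards of complete pulls satisfies*
$$\overline{\mathcal R}_T\ge\sum_i\Delta_i\max\Big\{\frac\tau K,\frac{\ln T}{D_i}\Big\}-o(\tau+\ln T).$$

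*(b) For every vector of means in $[0,1]^K$, there are an instance with these means and a splitting on which every policy satisfies*
$$\overline{\mathcal R}_\tau\ge\frac\tau K\sum_i\Delta_i\Big(1+\frac1\alpha-\frac{\lceil\alpha\Delta_i\rceil}\alpha\Big)\ge\frac\tau K\sum_i\Delta_i(1-\Delta_i).$$

For $\alpha=1$, part (a) and (4) give the exact first-order regret of bandits with bounded rewards and a fixed delay. Part (b) says that the guaranteed saving from partial feedback is at most $\frac\tau K\sum_i\Delta_i^2$. We now give two openings that achieve a saving of this order when the gaps are large compared with $1/\alpha$.

Both use $m=\lceil\sqrt\tau/K\rceil$. Let $\hat z^i_k$ be the average of block $k$ over the first $m$ pulls of arm $i$. For $0\le k<\alpha$, *epoch* $k$ consists of the rounds $t\le t_0$ with $k\phi<t-mK\le(k+1)\phi$. During epoch $k$, all $\hat z^i_l$ with $l\le k$ are known.

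- **Winner opening** ($K=2$). In epoch $0$, choose uniformly. In epoch $k\ge1$, pull arm 1 with probability $\frac12\big(1+\alpha(\hat z^1_k-\hat z^2_k)\big)$. This is a blockwise relative of play-the-winner [Zelen, 1969].
- **Redirect opening** (any $K$). In epoch $k$, put $\hat P^j_k=\sum_{l\le k}\hat z^j_l$ and choose $\ell\in\arg\max_j\hat P^j_k$. In each round, draw $i$ uniformly. Pull $\ell$ if $\hat P^\ell_k-\hat P^i_k>1-k/\alpha$, and pull $i$ otherwise. The test resembles the optimistic–pessimistic comparison of Lancewicki et al. [2021].

**Theorem 4.** *On every instance, `TP-UCB-PP` satisfies the following bounds.*

*(a) With the winner opening and suboptimal arm $i$,*
$$\mathcal R_T\le\Delta_i\max\Big\{\frac\tau2\Big(1+\frac1\alpha-\Delta_i\Big),\frac{\ln T}{D_i}\Big\}+o(\tau+\ln T).$$

*(b) With the redirect opening,*
$$\mathcal R_T\le\frac\tau K\sum_i\Delta_i\Big[1-\Big(\frac38\Delta_i-\frac1\alpha\Big)_+\Big]+\sum_i\frac{\Delta_i\ln T}{D_i}+o(\tau+\ln T).$$

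For two arms, Theorem 3(b) bounds the average of $\mathbb EM_i$ from below. Together with Theorem 1 and Jensen's inequality, it shows that Theorem 4(a) is optimal to first order on those instances whenever $\alpha\Delta_i$ is an integer. For other gaps, the two bounds differ by at most $\phi\Delta_i/2$.

For any $K$, Theorem 4(b) falls strictly below the barrier of Theorem 3(a) when $\ln T=o(\tau)$ and some gap exceeds $8/(3\alpha)$. Its constant $3/8$ is the best one valid for all $K$.

**Theorem 5.** *For every $\theta\in(3/8,1]$, there are $\alpha$ and $K$ such that no policy satisfies*
$$\limsup_{\phi\to\infty}\frac{\mathcal R_\tau}\tau\le\frac1K\sum_i\Delta_i\Big[1-\Big(\theta\Delta_i-\frac1\alpha\Big)_+\Big]\tag{6}$$
*for all instances and splittings.*

## 6 Conclusion and Future Works

To first order, each suboptimal arm of a TP-MAB is pulled as often as the larger of its opening count and its information requirement. One index rule achieves this for all instances and delays. Partial feedback helps by improving the opening.

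Our exact constants hold with $K$, $\alpha$ and the block laws fixed, while Theorem 2(a) is explicit in all parameters. We have not optimized its universal constants or run experiments, so we do not claim a numerical improvement at every short horizon. The best opening for a given $K\ge3$ remains open, as does the case of dependent blocks.

## References

- S. Agrawal, S. Juneja, W. M. Koolen. Regret minimization in heavy-tailed bandits. COLT, 2021.
- R. C. van den Broek, R. Litjens, T. Sagis, L. Siecker, N. Verbeeke, P. Gajane. Multi-armed bandits with generalized temporally-partitioned rewards. arXiv:2303.00620, 2023.
- A. Burnetas, M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.
- O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.*, 2013.
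- T. Cover. Universal portfolios. *Math. Finance*, 1991.
- T. Desautels, A. Krause, J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 2014.
- A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.
- Z. Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.
- J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.
- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
- E. Kaufmann, W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 2021.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.
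- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- T. McDonald, L. Maystre, M. Lalmas, D. Russo, K. Ciosek. Impatient bandits: optimizing recommendations for the long-term without delay. KDD, 2023.
- F. Orabona, K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory*, 2024.
- G. Romano, A. Agostini, F. Trovò, N. Gatti, M. Restelli. Multi-armed bandit problem with temporally-partitioned rewards: when partial feedback counts. IJCAI, 2022. arXiv:2206.00586.
- O. Schlisselberg, T. Lancewicki, P. Auer, Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.
- M. Zelen. Play the winner rule and the controlled clinical trial. *JASA*, 1969.

## Appendix A: Theoretical Results Summary

The table lists the principal terms for $\alpha$-smooth rewards with $\overline R^i=1$. In this case $1/D_i\le1/(2\alpha\Delta_i^2)$.

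| Result | Principal terms |
|---|---|
| `TP-UCB-FR` [Romano et al., 2022] | $\sum_i\big(8\ln T/(\alpha\Delta_i)+\tau+\phi\big)$ |
| `TP-UCB-EW` [Romano et al., 2022] | $\sum_i(8\ln T/\Delta_i+\tau\Delta_i)$ |
| Schlisselberg et al. [2025] | $O(\sum_i\ln T/\Delta_i+\tau\bar\Delta)$ |
| `TP-UCB-PP`, round-robin opening | $\sum_i\Delta_i\max\{\tau/K,\ln T/D_i\}$ |
| Lower bound, attained in Corollary 2 | $\sum_i\Delta_i\,\mathbb E\max\{M_i,\ln T/D_i\}$ |

## Appendix B: Omitted Proofs

We generate in advance an i.i.d. sequence of reward vectors for each arm, and give its $s$-th element to the $s$-th pull. The complete pulls of arm $i$ at round $t$ are its first $S_i(t)$ pulls.

### B.1 Proof of Lemma 1

(i) The first two claims follow from the definition. For semicontinuity, let $(F_n,x_n)\to(F,x)$, and pass to a subsequence along which $D^i(F_n,x_n)$ tends to its lower limit. We may assume that this limit is finite. By weak compactness, near-minimizers $Q_n$ have a convergent subsequence. Its limit is feasible for $x$, because means are continuous. The joint lower semicontinuity of KL gives the claim.

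(ii) Let $Q$ be feasible. Ignore blocks with cap zero, and let $p_k$ and $q_k$ be the means of $\nu^i_k$ and $Q_k$ divided by $b^i_k$. Data processing and Pinsker's inequality give
$$\mathrm{KL}(\nu^i_k,Q_k)\ge\mathrm{kl}(p_k,q_k)\ge2(q_k-p_k)^2.$$
Now apply Cauchy–Schwarz to $\sum_kb^i_k(q_k-p_k)\ge\Delta_i$.

(iii) The first bound follows from the same data-processing step, the joint convexity of $\mathrm{kl}$, and the monotonicity of $\mathrm{kl}(p,\cdot)$ on $[p,1]$. Identical scaled Bernoulli laws $Q_k$ give equality in the stated case. For a deterministic block of value $z$,
$$\mathrm{KL}(\delta_z,Q_k)=-\ln Q_k(\{z\})\ge1-Q_k(\{z\})\ge q_k-p_k.$$
Summing over $k$ proves the last claim. ∎

### B.2 Proof of Theorem 1

If $\tau\ge\ln^2T$, then $\ln T\le\tau/\ln T$, and the claim follows from $N_i(T+1)\ge M_i$. The same inequality handles arms with $D_i=\infty$. So assume $\tau<\ln^2T$, and fix a suboptimal arm with $D_i<\infty$. In particular, $\mu^*<\overline R^i$.

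Fix $\eta\in(0,1)$. Take a near-minimizer in the definition of $D_i$, and mix each component with a point mass of weight $\zeta$ at its cap. The total mean then exceeds $\mu^*$, and the divergence grows by at most $-\alpha\ln(1-\zeta)$. For small $\zeta$, we obtain $Q$ with
$$0<d:=\sum_k\mathrm{KL}(\nu^i_k,Q_k)\le D_i+\eta.$$
Let $\mathbb P'$ refer to the instance in which $Q$ replaces $\nu^i$, with the same splitting. Arm $i$ is its unique optimal arm.

Put $n=\lfloor(1-\eta)\ln T/d\rfloor$ and $A=\{N_i(T+1)\le n\}$. The event $A$ is determined by the first $n$ vectors of arm $i$, the vectors of the other arms, and the randomness of the policy. Let $\Lambda_n$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ for those $n$ vectors. The splitting is shared, so $\Lambda_n$ depends only on the blocks. Under $\mathbb P$, it is a sum of $n$ i.i.d. terms of mean $d$, whose law does not depend on $\phi$. Changing measure gives
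$$\mathbb P(A)\le\mathbb P\big(\Lambda_n>(1-\eta/2)\ln T\big)+T^{1-\eta/2}\,\mathbb P'(A).$$
The first term vanishes by the law of large numbers. Efficiency and Markov's inequality give
$$\mathbb P'(A)\le\frac{c(\ln^2T+T^{\eta/4})}{T-n}.$$
Thus $\mathbb P(A)\to0$, uniformly in $\phi$ and the splitting.

Finally, $N_i(T+1)\ge\max\{M_i,n\}-n\mathbf 1_A$. Take expectations, multiply by $\Delta_i$, and sum over $i$. Since $\eta$ is arbitrary, the theorem follows. ∎

### B.3 Concentration

We fix an arm and drop its index.

**Lemma 2.** *Let $W_s=G_s(\mu)$. For $a,x,y>0$ and $q\ge1$:*

*(i) $\mathbb P(\exists s\ge a:\hat\mu_s-\mu\ge x)\le e^{-2ax^2/v}$, and likewise for $\mu-\hat\mu_s$;*

*(ii) $\mathbb P(\exists s\in[a,qa]:W_s\ge y)\le2e^{-y/q}$.*

*Proof.* We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $e^y$ with probability at most $e^{-y}$.

(i) By Hoeffding's lemma and the independence of the blocks, $\exp(\lambda s(\hat\mu_s-\mu)-s\lambda^2v/8)$ is a supermartingale. Take $\lambda=\pm4x/v$.

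(ii) If the first entry of $G_s(\mu)$ is at least $y$ for some $s\in[a,qa]$, then $\mu-\hat\mu_s\ge\sqrt{vy/(2qa)}$. By (i), this has probability at most $e^{-y/q}$.

For the second entry, we use the duality formula of Honda and Takemura [2010]. For a law $F$ on $[0,b]$ and $0<z<b$, it states that
$$\inf_{Q\text{ on }[0,b]:\ \mathrm{mean}(Q)\ge z}\mathrm{KL}(F,Q)=\max_{\lambda\in[0,1]}\mathbb E_{Z\sim F}\ln\Big(1-\lambda+\lambda\frac{b-Z}{b-z}\Big).$$
Let $z_k$ be the true mean of block $k$. Blocks with $z_k\in\{0,b_k\}$ are almost surely constant and contribute zero below, so we omit them. Let $Z_{r,k}$ be block $k$ of the $r$-th pull, and set
$$\Pi_{s,k}(\lambda)=\prod_{r\le s}\Big(1-\lambda+\lambda\frac{b_k-Z_{r,k}}{b_k-z_k}\Big).$$
The constraints $\mathrm{mean}(Q_k)\ge z_k$ imply the constraint in $D(\hat\nu_s,\mu)$. Hence
$$e^{sD(\hat\nu_s,\mu)}\le\prod_k\max_\lambda\Pi_{s,k}(\lambda).$$
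Each $\Pi_{s,k}$ is a nonnegative combination of the polynomials $\lambda^j(1-\lambda)^{s-j}$, and
$$\lambda^j(1-\lambda)^{s-j}\le\binom sj^{-1}=(s+1)\int_0^1p^j(1-p)^{s-j}\,dp.$$
Therefore
$$e^{sD(\hat\nu_s,\mu)-\alpha\ln(s+1)}\le\prod_k\int_0^1\Pi_{s,k}(p)\,dp.$$
The right side is a product of independent nonnegative martingales started at 1, so it is such a martingale itself. Thus the second entry ever reaches $y$ with probability at most $e^{-y}$. ∎

### B.4 Proof of Theorem 2

Fix $\varepsilon\in(0,1/2)$ and numbers $\rho_i>0$, to be chosen at the end. Put $x_i=\mu^*-\varepsilon\Delta_i$. With $\sup\emptyset=0$, define
$$L_i=\sup\{s:G^i_s(x_i)<s\rho_i\},\qquad L'_i=\sup\big\{s:\hat\mu^i_s-\sqrt{v_i\ln H/s}>x_i\big\}.$$
A pull of a suboptimal arm $i$ at a round $t\in(t_0,T]$ has one of three types:

- **Type I:** $u_i(t)>x_i$ in optimistic mode.
- **Type II:** $u_i(t)>x_i$ in pessimistic mode.
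- **Type III:** $u_i(t)\le x_i$.

All these rounds have $t\ge3$. Below, sums over $a$ run over $1,2,4,8,\dots$

**First step: the opening and type I.** At a type I pull, $NG^i_S(x_i)/S\le f(T)$ and $N<2S$. If $S>L_i$, then $N\le f(T)/\rho_i$. Otherwise, $N+1\le2L_i$. Apply this to the last type I pull, if there is one. The opening pulls and type I pulls of arm $i$ together number at most
$$\max\{M_i,1+f(T)/\rho_i\}+2L_i.\tag{7}$$

**Second step: type II.** A type II pull requires $S_i(t)\le L'_i$. We claim that there are at most $HL'_i$ such pulls.

Suppose first that $L'_i<m$. Pull number $L'_i+1$ of arm $i$ occurs by round $(L'_i+1)K$, so it is complete from round $t_0+KL'_i+1$ on. This leaves at most $KL'_i$ rounds for type II pulls.

Suppose next that $L'_i\ge m$. By (2), type II pulls have distinct values of $N_i(t)$ in $[m,L'_i+\tau-1]$. Their number is at most
$$L'_i+\tau-m\le L'_i+(H-1)m\le HL'_i.$$
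This proves the claim.

Since $x_i\ge\mu_i+\Delta_i/2$, any $s\in[a,2a)$ in the set defining $L'_i$ satisfies
$$\hat\mu^i_s-\mu_i\ge\sqrt{v_i\ln H/(2a)}+\Delta_i/2.$$
By Lemma 2(i), such an $s$ exists with probability at most $H^{-1}e^{-a\omega}$, where $\omega=\Delta_i^2/(2v_i)$. Using $ae^{-a\omega}\le2\int_{a/2}^ae^{-x\omega}dx$, we get
$$H\,\mathbb EL'_i\le\sum_a2ae^{-a\omega}\le\frac4\omega=\frac{8v_i}{\Delta_i^2}.\tag{8}$$

**Third step: type III in failure rounds.** In this step and the next, $N$, $S$ and $W_s$ refer to arm $i^*$. Let $Y_t=(\mu^*-u_{i^*}(t))_+$. The algorithm maximizes the index, so a type III pull of arm $i$ implies
$$Y_t\ge\varepsilon\Delta_i.\tag{9}$$

Call $t>t_0$ a *failure round* if $W_{S(t)}\ge f(t)-1$. We bound its probability by peeling, as in Garivier and Cappé [2011]. Put $y=f(t)-1$ and $q=1+1/y$. At most $1+(y+1)\ln t$ intervals of ratio $q$ cover $[1,t]$, and $y/q\ge y-1$. Lemma 2(ii) gives
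$$\mathbb P(t\text{ is a failure round})\le\frac{2e\,(1+f(t)\ln t)}{t\ln^4t}.$$
This is summable over $t\ge3$. Failure rounds therefore cost at most $C\Delta_{\max}$ in expectation.

**Fourth step: type III in waiting rounds.** Call $t>t_0$ a *waiting round* if $Y_t>0$ and $t$ is not a failure round. We show that many pulls of $i^*$ are pending in such a round, which limits how often this can happen.

Define
$$V_a=\max\Big\{1,\max_{a\le s<2a}W_s\Big\},\qquad w=2\sqrt{v_*\ln H}.$$
Lemma 2(ii) with $q=2$ gives $\mathbb EV_a^{5/2}\le C$. We claim that every waiting round with $S\in[a,2a)$ satisfies
$$N-S\ge a/V_a,\qquad Y_t\le w\sqrt{V_a/a}.\tag{10}$$

In pessimistic mode, $N-S\ge S\ge a$. In optimistic mode, $u_{i^*}(t)<\mu^*$ implies $NW_S/S>f(t)$. The round is not a failure round, so $f(t)>W_S+1$. Hence $N-S>S/W_S\ge a/V_a$. This proves the first inequality.

In both modes, $u_{i^*}(t)\ge\hat\mu^{i^*}_S-\sqrt{v_*\ln H/S}$. The definition of $W_S$ gives $\mu^*-\hat\mu^{i^*}_S\le\sqrt{v_*W_S/(2S)}$. The second inequality follows, because $V_a\ge1$ and $\ln H\ge1/2$.

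Let $J_a$ be the number of waiting rounds with $S\in[a,2a)$. We next show that
$$J_a\le2V_a\min\{\tau,2Ha\}.\tag{11}$$
Select the first such round. Then repeatedly select the first such round that comes at least $\tau$ rounds after the previous selection. By (2) and (10), $S$ grows by at least $a/V_a$ between selections. So there are at most $V_a+1\le2V_a$ selections, and $J_a\le2V_a\tau$.

If $2a>m$, then $\tau\le Hm<2Ha$, and (11) follows. If $2a\le m$, pulls number $a$ and $2a$ of $i^*$ are exactly $Ka$ rounds apart. Then also $J_a\le Ka$, and (11) again follows.

Put $y_0=\varepsilon\Delta_{\min}$. By (9), the expected cost of type III pulls in waiting rounds is at most $\Sigma/\varepsilon$, where
$$\Sigma=\mathbb E\sum_{t\text{ waiting}}Y_t\mathbf 1\{Y_t\ge y_0\}.$$
We have $Y\mathbf 1\{Y\ge y_0\}\le\min\{Y,Y^3/y_0^2\}$. Together with (10), (11) and the moment bound on $V_a$, this gives
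$$\Sigma\le C\sum_a\min\{\tau,2Ha\}\,\min\Big\{\frac w{\sqrt a},\frac{w^3}{y_0^2a^{3/2}}\Big\}.$$
For $A,B>0$, summing two geometric series shows that $\sum_a\min\{A\sqrt a,B/\sqrt a\}\le7\sqrt{AB}$. We apply this twice, with $(A,B)=(2Hw,\tau w)$ and with $(A,B)=(2Hw,2Hw^3/y_0^2)$. The result is
$$\Sigma\le C\min\big\{w\sqrt{H\tau},\ Hw^2/y_0\big\}.\tag{12}$$

**Final step.** Combining (7), (8), the third step and (12) gives
$$\begin{aligned}\mathcal R_T\le{}&\sum_i\Delta_i\,\mathbb E\max\Big\{M_i,1+\frac{f(T)}{\rho_i}\Big\}+\sum_i\Big(2\Delta_i\,\mathbb EL_i+\frac{8v_i}{\Delta_i}\Big)\\&+C\Delta_{\max}+\frac C\varepsilon\min\Big\{\sqrt{v_*\tau H\ln H},\frac{v_*H\ln H}{\varepsilon\Delta_{\min}}\Big\}.\end{aligned}\tag{13}$$

For (a), take $\rho_i=2(1-2\varepsilon)^2\Delta_i^2/v_i$. Then $G^i_s(x_i)<s\rho_i$ forces $\hat\mu^i_s>\mu_i+\varepsilon\Delta_i$. Lemma 2(i) gives
$$\mathbb EL_i=\sum_{s\ge1}\mathbb P(L_i\ge s)\le\sum_{s\ge1}e^{-2s\varepsilon^2\Delta_i^2/v_i}\le\frac{v_i}{2\varepsilon^2\Delta_i^2}.$$
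Since $\varepsilon^{-2}+8\le3\varepsilon^{-2}$, part (a) follows.

For (b), choose $\kappa_i<\rho_i<\rho'_i<D_i$. By Lemma 1(i), there are $\varepsilon\in(0,1/2)$ and $\delta>0$ with the following property. For every suboptimal $i$, we have $D^i(F,x_i)\ge\rho'_i$ whenever each $F_k$ has a distribution function uniformly within $\delta$ of that of $\nu^i_k$.

The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] states that an empirical distribution function from $s$ samples has uniform error above $\delta$ with probability at most $2e^{-2s\delta^2}$. Choose $s_0$ so that $\alpha\ln(s+1)\le s(\rho'_i-\rho_i)$ for all $s\ge s_0$. For these $s$,
$$\mathbb P\big(G^i_s(x_i)<s\rho_i\big)\le2\alpha e^{-2s\delta^2}.$$
Hence $\mathbb EL_i\le s_0+\sum_s2\alpha se^{-2s\delta^2}$. This is finite and does not depend on $T$, $\phi$, the splitting or the opening. Also, $1+f(T)/\rho_i-\ln T/\kappa_i$ is bounded above over $T\ge3$. Taking the second entry of the minimum in (13) proves (b). ∎

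### B.5 Proofs of the Corollaries

*Corollary 1.* Here $m=\lceil\tau/K\rceil$, $H=K$ and $M_i\le\tau/K+2$. Theorem 2(b) gives (4).

For (5), use Theorem 2(a) with $\varepsilon=1/4$, and bound each maximum by a sum. The remaining term satisfies
$$C\sqrt{v_*\tau K\ln K}\le\eta\tau\bar\Delta+\frac{C^2v_*K\ln K}{4\eta\bar\Delta}.$$
There are $K-1\ge K/2$ suboptimal arms, so Cauchy–Schwarz gives $K/\bar\Delta\le4\sum_i1/\Delta_i$. Finally, $\ln K\le\ln T$. ∎

*Corollary 2.* We have $H\le K\sqrt\tau$, so $H\ln H=O(\sqrt\tau\ln(2\tau))=o(\tau+\ln T)$. Theorem 2(b) gives efficiency. Letting $\kappa_i\uparrow D_i$ gives the matching bound.

Given $\mathfrak U$, play $m=\lceil\sqrt\tau/K\rceil$ cycles. Then run a fresh copy of $\mathfrak U$ until round $t_0$, showing it only the feedback from its own pulls. Our count $M_i-m$ is stochastically dominated by the opening count of $\mathfrak U$. Comparing the matching bound with Theorem 1 for $\mathfrak U$ proves the claim. ∎

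### B.6 Proof of Theorem 3

Label the arms uniformly at random.

(a) No pull is complete during the first $\tau$ rounds, so these decisions are independent of the labeling. Hence $\mathbb EM_i\ge\tau/K$, where the expectation includes the labeling. Average Theorem 1 over the finitely many labelings and apply Jensen's inequality.

(b) Use blocks with values in $\{0,1/\alpha\}$, each paid in its last round. Assign the mean $\mu^*$ of an optimal arm to its blocks from last to first, filling each to $1/\alpha$ before moving on.

The last $\lceil\alpha\Delta_i\rceil$ blocks then have total mean $\min\{\mu^*,\lceil\alpha\Delta_i\rceil/\alpha\}\ge\Delta_i$. Obtain arm $i$ by lowering their means by $\Delta_i$ in total. Its block laws agree with those of the optimal arm on the first $k_i=\alpha-\lceil\alpha\Delta_i\rceil$ blocks.

Fix $0\le k<\alpha$ and a round $t\in(k\phi,(k+1)\phi]$. The learner has seen no block beyond the $k$-th. Let $A_k=\{j\in[K]:k_j\ge k\}$, and condition on the labels of the arms outside $A_k$. The history has the same law under every assignment of $A_k$ to the remaining labels.

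Choosing one of the remaining labels therefore costs the average gap over $A_k$ in expectation. Every arm outside $A_k$ has a larger gap than every arm in $A_k$. So the round costs at least
$$\frac1{|A_k|}\sum_{j\in A_k}\Delta_j\ge\frac1K\sum_{j\in A_k}\Delta_j.$$
Summing over rounds gives $\overline{\mathcal R}_\tau\ge\frac\phi K\sum_i(k_i+1)\Delta_i$, which is the claim. ∎

### B.7 Proof of Theorem 4

Let $z^i_k$ be the true block means. As $\phi\to\infty$, we have $m\to\infty$, so $\hat z^i_k\to z^i_k$ in probability. The initial cycles take $o(\tau)$ rounds, and each epoch takes $\phi-o(\tau)$ rounds. None of this depends on the splitting. By Corollary 2, it is enough to analyze the opening up to $o(\tau)$.

(a) By symmetry, let arm 2 be suboptimal. The law of large numbers gives
$$\frac{M_2}\tau\to\frac12\Big(1-\sum_{k=1}^{\alpha-1}(z^1_k-z^2_k)\Big)=\frac{1-\Delta_2+z^1_\alpha-z^2_\alpha}2\le\frac12\Big(1+\frac1\alpha-\Delta_2\Big).$$
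The convergence holds in probability, and hence in $L^1$ by boundedness. Substituting in the matching bound of Corollary 2 proves (a).

(b) Fix an epoch $k$. Put $h=1-k/\alpha$, $P^j=\sum_{l\le k}z^j_l$ and $\xi=\max_j|\hat P^j_k-P^j|$. Then $\xi\to0$ in probability, and $P^j\le\mu_j\le P^j+h$ for every arm $j$. Three facts follow.

1. If $i$ is redirected, then $\mu_\ell\ge P^\ell\ge P^i+h-2\xi\ge\mu_i-2\xi$.
2. We always have $\mu_\ell\ge P^{i^*}-2\xi\ge\mu^*-h-2\xi$.
3. We have $\hat P^\ell_k-\hat P^i_k\ge\Delta_i-h-2\xi$. So if $h<\Delta_i/2$, arm $i$ is redirected with probability tending to one.

Given that arm $i\in[K]$ is drawn, the expected gap of the pulled arm is thus at most $\Delta_i-g_i(h)+o(1)$, where
$$g_i(h)=(\Delta_i-h)\mathbf 1\{h<\Delta_i/2\}.$$
On $[0,\infty)$, the function $g_i$ is nonincreasing, takes values in $[0,\Delta_i]$, and has integral $\frac38\Delta_i^2$. Therefore
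$$\frac1\alpha\sum_{j=1}^\alpha g_i(j/\alpha)\ge\int_{1/\alpha}^\infty g_i(h)\,dh\ge\Big(\frac38\Delta_i^2-\frac{\Delta_i}\alpha\Big)_+.$$
Summing over epochs and averaging over $i$ bounds $\sum_i\Delta_i\mathbb EM_i$ by the first term in (b), up to $o(\tau)$. Bounding each maximum by a sum completes the proof. ∎

### B.8 Proof of Theorem 5

Take integers $q,r\ge2$, and put $\alpha=2q+1$ and $n=r^{q+1}$. Let $K>n$. All blocks below are deterministic, equal to $0$ or $1/\alpha$, and paid in their last round. Suppose that a policy satisfies (6).

In the instance $\nu_0$, arms in $[n]$ pay in the first $q$ blocks only, and the other arms pay in the last $q+1$ blocks only. Arms in $[n]$ have gap $1/\alpha$, and the others are optimal. By (6), the expected number of pulls of $[n]$ in the first $\tau$ rounds is at most $\tau n/K+o(\tau)$.

Next set $B_1=\dots=B_q=[n]$. For $q\le k<\alpha$, draw $B_{k+1}$ uniformly among the subsets of $B_k$ of size $|B_k|/r$. In the instance $\nu_B$, arm $i$ pays in block $k$ exactly when $i\in B_k$. The single arm in $B_\alpha$ has mean 1, and arms outside $[n]$ have gap 1.

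The first $(q+1)\phi$ decisions have the same law under $\nu_B$ and $\nu_0$. Under $\nu_B$, they therefore cost at least $(q+1)\phi-\tau n/K-o(\tau)$.

Now consider a round in $(k\phi,(k+1)\phi]$, with $q<k<\alpha$. The history depends on $B$ only through $B_1,\dots,B_k$. The pulled arm therefore lies outside $B_{k+1}$ with probability at least $1-1/r$. In that case its gap is at least $1-k/\alpha$. Summing over rounds gives
$$\liminf_{\phi\to\infty}\frac{\mathbb E_B\,\mathcal R_\tau(\nu_B)}\tau\ge\frac{q+1}\alpha-\frac nK+\Big(1-\frac1r\Big)\frac{q(q+1)}{2\alpha^2}.$$

There are finitely many instances $\nu_B$, so (6) bounds the left side by $1-\theta+1/\alpha+n/K$. Choose $q$ and $r$ large, and then $K$ much larger than $n$. The lower bound approaches $\frac12+\frac18=\frac58$, while the upper bound approaches $1-\theta<\frac58$. This is a contradiction. ∎
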